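# H^∞ Optimality Conditions from Parseval's Identity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Helton, Merino and Walker showed that a local solution to a matrix valued H^∞ optimization problem has an integrable dual function, provided the partial derivatives of the performance at the solution span the full matrix space at each frequency. Their proof uses matrix valued measures and the F. and M. Riesz theorem. This article gives a self-contained proof that uses neither. The usual separation argument produces a positive functional, and one application of Parseval's identity shows that it is bounded in the L² norm. The same hypothesis therefore puts every dual function in L², a property that their algorithms take as an assumption. A misplaced transpose in the original statement is corrected.

## 0 Introduction

Worst case design in the frequency domain asks for an analytic function $f$ that minimizes

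$$\sup_\theta \|\Gamma(e^{i\theta},f(e^{i\theta}))\|,$$

where the performance $\Gamma$ takes nonnegative definite matrix values. Primal-dual algorithms look for $f$ by solving equations in $f$ and a dual function $\Psi$. Optimality conditions for scalar $\Gamma$ are given in [HMer]. The main result of Helton, Merino and Walker [HMW, Theorem 2] establishes the existence of $\Psi\in L^1$ for matrix valued $\Gamma$, under a rank condition on the derivatives. Newton algorithms based on such equations are analyzed in [DHM].

The proof in [HMW] has two stages. The first is an abstract multiplier theorem [HMW, Theorem 1], obtained by extending a functional on a quotient space. The second shows that the multiplier is a function. For this the multiplier is represented by a matrix of measures, the F. and M. Riesz theorem is applied to certain combinations of the entries, and the resulting linear system is solved. The Riesz theorem has short proofs, by approximation [O] or by Blaschke factorization [B], but it concerns arbitrary complex analytic measures. It makes no use of the fact that the multiplier is *positive*.

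Positivity makes the second stage elementary. Smoothing the multiplier gives a trigonometric polynomial $u\ge0$. Since $u$ is real, its positive and negative frequencies carry equal energy. The optimality and rank conditions show that, below a fixed frequency $-m$, its Fourier coefficients are those of a function of modulus at most $u/2$. Hence

$$\|u\|_2^2\le 2m+1+\tfrac12\|u\|_2^2 .$$

This inequality replaces the representation by measures and the Riesz theorem, and it gives $\Psi\in L^2$. The outside results needed are the separation theorem for convex sets, Fejér's theorem, Parseval's identity and the self-duality of $L^2$.

The ingredients have precedents. The separation argument is the standard proof of the multiplier rule for cone constraints [L, §9.4], and no novelty is claimed for it. The inequality is a version of the classical fact that an analytic function with values in a narrow sector belongs to $H^2$. In the scalar case its hypothesis is a form of the condition on the angle between past and future in [HSz] and [HSa]. A related principle, that measures subject to a differential constraint and valued in a suitable narrow cone have extra integrability, appears in [ADHRS]. The contribution here is to reduce the matrix optimality theorem to this one estimate. I know of no earlier proof of that theorem which avoids the F. and M. Riesz theorem.

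In §1 we prove the abstract multiplier theorem, and in §2 the H^∞ theorem and two corollaries. The Appendix shows why a transpose in [HMW] has to be corrected. No result of [HMW] is used.

## 1 Multipliers in Semidefinite Programming

### 1.1 Set Up

Let $X$ be a real Banach space ordered by a closed convex cone $X_+$. Let $X'_+$ be the set of bounded linear functionals that are nonnegative on $X_+$. Fix $I\in X$ and assume that

$$\eta(x)=\min\{s\in\mathbb R: sI-x\ge0\}$$

exists and satisfies $|\eta(x)|\le\|x\|$ for all $x$. In [HMW] such an $\eta$ is called a *size function*.

Adding and scaling the inequalities $\eta(x)I-x\ge0$ shows that $\eta$ is subadditive and positively homogeneous. It is therefore convex, and $|\eta(x)-\eta(y)|\le\|x-y\|$. The definition also gives $\eta(x+sI)=\eta(x)+s$, so that $\eta(I)=1$, and $\eta(-x)\le0$ for $x\ge0$.

The *Hahn-Banach Condition* of [HMW] is

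$$\eta(x)=\sup_{0\ne\lambda\in X'_+}\frac{\lambda(x)}{\|\lambda\|}\qquad(x\in X).\tag{HBC}$$

### 1.2 The Primal Problem

Let $F$ be a real Banach space, $\mathcal F:F\to X$ a continuously differentiable map, and $k$ a linear functional on $F$. The problem is

$$\text{minimize }\ \gamma+k(f)\quad\text{subject to}\quad\gamma I-\mathcal F(f)\ge0.\tag{PO}$$

### 1.3 The High Level Theorem

**Theorem 1** *If $(\gamma_*,f_*)$ is a local solution to (PO), then there is $\lambda\in X'_+$ such that*

$$\lambda(I)=1,\qquad\lambda(\mathcal F(f_*))=\gamma_*,\qquad\lambda(\mathcal{DF}_{f_*}[h])+k(h)=0\quad(h\in F).\tag{1}$$

*If (HBC) holds, then also $\|\lambda\|=1$.*

Together with feasibility, these are the relations PDEQ⁺ of [HMW, Theorem 1]. The assumption $\gamma_*>0$ made there is not needed.

**Proof.** Put $x_*=\mathcal F(f_*)-\gamma_*I$ and $Th=\mathcal{DF}_{f_*}[h]+k(h)I$. The values of $\gamma$ feasible with $f_*$ form an interval with least element $\eta(\mathcal F(f_*))$. Local optimality forces $\gamma_*$ to be that element, so $\eta(x_*)=0$.

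Fix $h\in F$. As $t\downarrow0$, the feasible pair $(\eta(\mathcal F(f_*+th)),\,f_*+th)$ tends to $(\gamma_*,f_*)$. Local optimality and the convexity of $\eta$ give

$$0\le\eta(\mathcal F(f_*+th))+tk(h)-\gamma_*=\eta(x_*+tTh)+o(t)\le t\,\eta(x_*+Th)+o(t).$$

Thus the affine space $x_*+T(F)$ misses the nonempty open convex set $\{\eta<0\}$. By the separation theorem [R, Theorem 3.4(a)], some $\lambda\in X'$ satisfies

$$\lambda(y)<\lambda(x_*+Th)\qquad\text{whenever }\eta(y)<0\text{ and }h\in F.\tag{2}$$

The linear functional $\lambda\circ T$ is bounded below, so it is zero. Taking $y=x_*-I$ shows that $\lambda(I)>0$, and we scale so that $\lambda(I)=1$. Taking $y=x_*+x-sI$ with $s>\eta(x)$ gives $\lambda(x)<s$. Hence $\lambda\le\eta$, which implies $\lambda\in X'_+$, $\|\lambda\|\le1$ and $\lambda(x_*)\le0$. Taking $y=-\varepsilon I$ with $\varepsilon\downarrow0$ gives $\lambda(x_*)\ge0$. This proves (1).

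Finally, (HBC) at $x=I$ gives $1\ge1/\|\lambda\|$, so $\|\lambda\|=1$. □

## 2 Conditions for H^∞ Optima

### 2.1 Definitions and Notation

We write $\zeta=e^{i\theta}$ for the variable on the unit circle $\partial D$, and $\int$ for integration against $d\theta/2\pi$. For a matrix $M$, the transpose is $M^t$, the conjugate transpose is $M^*$, and the operator norm is $|M|$.

Let $\mathcal C$ be the space of continuous complex $n\times n$ matrix functions on $\partial D$, with norm $\|G\|_\infty=\max|G|$. The space $zH^p$ consists of the $\phi\in L^p$ such that $\int\zeta^\ell\phi=0$ for all $\ell\ge0$. The space $\mathcal A_N$ consists of the continuous $\mathbb C^N$ valued functions on $\partial D$ that extend analytically to the disk. Those with real Fourier coefficients form $\mathcal A_N^{\mathbb R}$.

A *performance function* is a continuous function $\Gamma(\zeta,z)$ on $\partial D\times\mathbb C^N$ with nonnegative definite $n\times n$ values, whose first derivatives in $z,\bar z$ exist and are jointly continuous. The further smoothness and the plurisubharmonicity assumed in [HMW] will not be needed.

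We call $\Gamma$ *real symmetric* if it satisfies one of the identities

$$\text{(S1)}\quad\Gamma(\bar\zeta,\bar z)=\Gamma(\zeta,z),\qquad\qquad\text{(S2)}\quad\Gamma(\bar\zeta,\bar z)=\overline{\Gamma(\zeta,z)}.$$

The first is the one printed in [HMW]. The second gives $\Gamma(\cdot,f)$ real Fourier coefficients for $f\in\mathcal A_N^{\mathbb R}$, which is the convention there. They agree when $\Gamma$ has real entries.

We consider the problem

$$\text{minimize }\ \|\Gamma(\cdot,f)\|_\infty\quad\text{over }f\in F,\tag{OPT}$$

where either $F=\mathcal A_N$, or $F=\mathcal A_N^{\mathbb R}$ and $\Gamma$ is real symmetric.

### 2.2 Positive functionals and densities

A complex linear functional $\lambda$ on $\mathcal C$ is *positive* if $\lambda(G)\ge0$ whenever $G\ge0$ pointwise. Such a functional is real on self adjoint functions, and

$$|\lambda(G)|\le\lambda(|G|\,I)\qquad(G\in\mathcal C).\tag{3}$$

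To see (3), multiply $G$ by a unimodular constant so that $\lambda(G)\ge0$. Then $\lambda(G)=\lambda(\frac12(G+G^*))$, and $\frac12(G+G^*)\le|G|I$ pointwise.

**Lemma 2.1** *Let $\lambda$ be a positive functional on $\mathcal C$ with $\lambda(I)=1$. Suppose that $B\in\mathcal C$ and an integer $m\ge0$ satisfy*

$$\|I-B\|_\infty\le\tfrac12,\qquad\lambda(\zeta^\ell B)=0\quad(\ell>m).\tag{4}$$

*Then there is $\Psi\in L^2_{n\times n}$, with $\Psi\ge0$ almost everywhere, such that $\lambda(G)=\int\operatorname{tr}(G\Psi)$ for all $G\in\mathcal C$.*

**Proof.** Let $K_d(t)=\sum_{|\ell|\le d}\bigl(1-\frac{|\ell|}{d+1}\bigr)e^{i\ell t}\ge0$ be the Fejér kernel. With $\lambda$ acting in the variable $\theta$, define the trigonometric polynomials

$$u_d(t)=\lambda\bigl(K_d(t-\theta)\,I\bigr),\qquad v_d(t)=\lambda\bigl(K_d(t-\theta)\,(I-B)\bigr).$$

By (3) and (4),

$$|v_d|\le\tfrac12u_d,\qquad|\hat u_d(\ell)|\le1\ \text{ for all }\ell,\qquad\hat u_d(\ell)=\hat v_d(\ell)\ \text{ for }\ell<-m.$$

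Since $u_d$ is real, $|\hat u_d(\ell)|=|\hat u_d(-\ell)|$. Parseval's identity gives

$$\|u_d\|_2^2=\sum_{|\ell|\le m}|\hat u_d(\ell)|^2+2\sum_{\ell<-m}|\hat v_d(\ell)|^2\le2m+1+\tfrac12\|u_d\|_2^2.\tag{5}$$

So $\|u_d\|_2^2\le4m+2$ for every $d$.

Let $G\in\mathcal C$ and $\phi=|G|$. By Fejér's theorem $K_d*\phi\to\phi$ uniformly, and therefore

$$|\lambda(G)|\le\lambda(\phi I)=\lim_d\lambda\bigl((K_d*\phi)I\bigr)=\lim_d\int\phi\,u_d\le\sqrt{4m+2}\;\|\phi\|_2 .$$

Thus $\lambda$ extends to a bounded functional on the Hilbert space $L^2_{n\times n}$, and so it has a density $\Psi\in L^2_{n\times n}$.

For $x\in\mathbb C^n$ and continuous $\phi\ge0$ we have $\int\phi\,x^*\Psi x=\lambda(\phi\,xx^*)\ge0$. Letting $x$ run through a countable dense set shows that $\Psi\ge0$ almost everywhere. □

### 2.3 The Main H^∞ Theorem

**Theorem 2** *Let $f_*$ be a local solution to (OPT). Set*

$$\gamma_*=\|\Gamma(\cdot,f_*)\|_\infty,\qquad A_j=\frac{\partial\Gamma}{\partial z_j}(\cdot,f_*),$$

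*and let $\mathcal U$ be the $N\times n^2$ matrix function whose $j$-th row lists the entries of $A_j$. Assume that*

$$\mathcal U^*\mathcal U\ \text{ is invertible at every point of }\partial D.\tag{6}$$

*Then there is $\Psi\in L^2_{n\times n}\subset L^1_{n\times n}$ such that*

1. $(\gamma_*I-\Gamma(\cdot,f_*))\Psi=0$ *almost everywhere,*
2. $\operatorname{tr}(A_j\Psi)\in zH^2\subset zH^1$ *for* $1\le j\le N$,
3. $\int\operatorname{tr}\Psi=1$,
4. $\Psi\ge0$ *almost everywhere,*
5. $\gamma_*I-\Gamma(\cdot,f_*)\ge0$.

*If $F=\mathcal A_N^{\mathbb R}$ and (S2) holds, then $\Psi$ can be chosen with real Fourier coefficients.*

**Remark 2.2** The pairing used in [HMW] is $\int\operatorname{tr}(G^t\Psi)$. Passing to it replaces $\Psi$ by $\Psi^t$, and puts a transpose on both $\Gamma$ in condition 1 and $A_j$ in condition 2. In [HMW] the first of these transposes is dropped, at equation (53). This makes no difference when $\Gamma$ has real entries. In general the transpose must appear in both places or in neither, as the Appendix shows.

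**Proof.** We first take $F=\mathcal A_N$.

*The multiplier.* Let $X$ be the space of self adjoint elements of $\mathcal C$, ordered pointwise, and let $I$ be the identity matrix. Then $\eta(G)$ is the maximum over $\partial D$ of the largest eigenvalue of $G$, which is a size function. The derivatives of $\Gamma$ are uniformly continuous on compact sets, so $\mathcal F(f)=\Gamma(\cdot,f)$ is continuously differentiable. Since $\Gamma$ is self adjoint,

$$\mathcal{DF}_{f_*}[h]=\sum_j\bigl(h_jA_j+(h_jA_j)^*\bigr).$$

Since $\Gamma\ge0$, the pair $(\gamma_*,f_*)$ is a local solution to (PO) with $k=0$. Take $\lambda$ satisfying (1) and extend it complex linearly to a positive functional on $\mathcal C$. Then $\operatorname{re}\lambda(\sum_jh_jA_j)=0$ for all $h\in\mathcal A_N$. Choosing $h$ with a single nonzero component, equal to $\zeta^\ell$ or $i\zeta^\ell$, gives

$$\lambda(\zeta^\ell A_j)=0\qquad(\ell\ge0,\ 1\le j\le N).\tag{7}$$

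*The density.* Let $e$ be the row vector listing the entries of $I$. The row $b=e\,(\mathcal U^*\mathcal U)^{-1}\mathcal U^*$ is continuous and satisfies $b\,\mathcal U=e$, that is, $\sum_jb_jA_j=I$. Approximate the $b_j$ uniformly by trigonometric polynomials $q_j$, closely enough that $B=\sum_jq_jA_j$ satisfies $\|I-B\|_\infty\le\frac12$. If $m$ bounds their degrees, then (7) implies (4). Lemma 2.1 gives $\lambda$ a density $\Psi\ge0$ in $L^2_{n\times n}$.

*The five conditions.* We already have condition 4. Condition 2 is (7), and condition 3 is $\lambda(I)=1$. The function $S=\gamma_*I-\Gamma(\cdot,f_*)$ is nonnegative by the definition of $\gamma_*$, which is condition 5. By (1),

$$0=\lambda(S)=\int\operatorname{tr}(S\Psi)=\int\|S^{1/2}\Psi^{1/2}\|_{\mathrm{HS}}^2 ,$$

where HS denotes the Hilbert-Schmidt norm. Hence $S\Psi=0$ almost everywhere, which is condition 1.

*Real coefficients.* Now let $F=\mathcal A_N^{\mathbb R}$. Theorem 1 gives a functional $\lambda_0$ satisfying (1) for $h\in\mathcal A_N^{\mathbb R}$, and we symmetrize it. Put $h^\sharp(\zeta)=\overline{h(\bar\zeta)}$. Define $\sigma G(\zeta)=G(\bar\zeta)^t$ if (S2) holds, and $\sigma G(\zeta)=G(\bar\zeta)$ otherwise.

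The involution $\sigma$ preserves positivity, fixes $I$, and satisfies $\sigma\mathcal F(f)=\mathcal F(f^\sharp)$ on $\mathcal A_N$. Since $f_*^\sharp=f_*$, the positive functional $\lambda=\frac12(\lambda_0+\lambda_0\circ\sigma)$ satisfies the first two equations of (1). Moreover, for every $h\in\mathcal A_N$,

$$\lambda(\mathcal{DF}_{f_*}[h])=\lambda_0\bigl(\mathcal{DF}_{f_*}[\tfrac12(h+h^\sharp)]\bigr)=0 .$$

The preceding argument therefore applies to $\lambda$. Finally, $\lambda\circ\sigma=\lambda$ gives $\sigma\Psi=\Psi$. Under (S2) this reads $\Psi(\bar\zeta)=\overline{\Psi(\zeta)}$, so $\Psi$ has real Fourier coefficients. □

The algorithms of [HMW, §4] assume that every optimal dual function is square integrable. Under (6) this is automatic.

**Corollary 1** *Under the hypotheses of Theorem 2, every $\Psi\in L^1_{n\times n}$ satisfying conditions 2, 3 and 4 belongs to $L^2_{n\times n}$.*

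**Proof.** The functional $\lambda(G)=\int\operatorname{tr}(G\Psi)$ is positive and satisfies $\lambda(I)=1$ and (7). The density step above gives it a density in $L^2_{n\times n}$, which must equal $\Psi$ almost everywhere. □

**Corollary 2** *Theorem 2 and Corollary 1 remain true if (6) is replaced by the weaker assumption that $I$ lies in the complex span of $A_1(\zeta),\dots,A_N(\zeta)$ for each $\zeta\in\partial D$.*

**Proof.** Near each point of $\partial D$, some combination of the $A_j$ with constant coefficients is within $\frac14$ of $I$. A partition of unity gives continuous $b_j$ with $\|I-\sum_jb_jA_j\|_\infty\le\frac14$. This suffices to construct $B$, and (6) was used nowhere else. □

For example, take competing scalar performances, $\Gamma=\operatorname{diag}(\Gamma_1,\dots,\Gamma_n)$ with $n>1$. Here (6) fails, because $\mathcal U$ has zero columns. Corollary 2 applies if the $n$ vectors $\frac{\partial\Gamma_r}{\partial z}(\zeta,f_*(\zeta))\in\mathbb C^N$ are linearly independent for each $\zeta$.

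## 4 Appendix: The Transpose

This example is not used in the proofs. It shows that Theorem 2 becomes false if $A_j$ is transposed in condition 2 while condition 1 is left unchanged. Let $n=2$, $N=4$ and

$$P=\frac12\begin{pmatrix}1&-i\\ i&1\end{pmatrix},\qquad Q=P^t=I-P,$$

$$\Gamma(\zeta,z)=P+(1+|z|^2)I+\operatorname{re}(\zeta z_1)P+\operatorname{re}(z_2)Q+\operatorname{re}(z_3)\begin{pmatrix}1&0\\0&-1\end{pmatrix}+\operatorname{re}(z_4)\begin{pmatrix}0&1\\1&0\end{pmatrix}.$$

This function is smooth and strictly plurisubharmonic, and it satisfies (S1). It is nonnegative definite because $\sum_j|z_j|\le2|z|\le1+|z|^2$. For $f\in\mathcal A_4$,

$$\|\Gamma(\cdot,f)\|_\infty\ge\int\operatorname{tr}\bigl(P\,\Gamma(\cdot,f)\bigr)=2+\int|f|^2,$$

while $\|\Gamma(\cdot,0)\|_\infty=2$. So $f_*=0$ is a solution, with $\gamma_*=2$. The four matrices $A_j(\zeta)$ are linearly independent, so (6) holds.

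Conditions 1 and 4 force $\Psi=\psi P$ for a scalar function $\psi$, and condition 3 gives $\int\psi=1$. Then $\operatorname{tr}(A_2^t\Psi)=\psi/2$ has nonzero mean, so it is not in $zH^1$. On the other hand, $\Psi=P$ satisfies all five conditions as stated in Theorem 2.
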